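# Delay management on a single line: lower bounds and a nearly optimal approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schöbel solved the *delay management problem* in linear time if delays never meet. We study one of the simplest situations in which they do meet: a single vehicle decides which of its delayed feeders to wait for. Customers have fixed routes, and a missed connection costs one period $T$, which is at least the largest source delay.

We show that minimizing the total delay on such a line is strongly NP-hard even without slack times. We then determine how fast it can be approximated. Let $S$ be the total slack of the vehicle and
$$\kappa=\frac1{\sqrt\varepsilon}+\frac{S}{\varepsilon T}.$$
A $(1+\varepsilon)$-approximation can be found in time $2^{O(\kappa\log^2\kappa)}n^{O(1)}$. Assuming Gap-ETH, time $2^{o(\kappa)}n^{O(1)}$ is impossible, and each of the two terms of $\kappa$ is necessary. The scheme extends to vehicles running in series. For two vehicles that meet repeatedly there is no approximation scheme unless P = NP, even without slack times.

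## 1 Introduction

A vehicle that waits for a late feeder saves the transferring customers a full period, but passes the delay on to everybody on board. The *total delay management problem* (TDM) asks for the wait-depart decisions that minimize the sum of the customers' arrival delays.

Schöbel [Sch04] simplifies this problem by giving each activity a constant weight, its planned number of customers. The resulting model (TDM-const) may count a customer twice: once for a missed connection, and once for the late arrival of a vehicle that the customer never boarded. She proves that the model is correct, and solvable in linear time, under the *never-meet property*. This property requires that the events reachable from each source delay form a tree and that these trees are disjoint. She also solves the constant-weight model in polynomial time if there are no slack times and all source delays are equal.

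We ask what remains if the trees may overlap and the source delays may differ. Consider one vehicle that passes a sequence of stations at which late feeders arrive. Without slack times and with equal source delays, its only decision is where to wait for the first time. This *single line* is a standard setting for online delay management [GJPW07, KTZ11].

The closest earlier work is by Gatto et al. For source delays of one common size and no slack times, [GGJ+04] gives minimum cut algorithms and a dynamic program for networks with a path structure. In [GJPS05] the problem is shown to be NP-hard on more general networks, and on a line if slack times are allowed. Stronger integer programs are studied in [DDL19], and a feasibility version on temporal graphs in [KS25]. To our knowledge, the complexity of a line with different source delays and no slack was open, and no approximation scheme was known for an NP-hard case of (TDM).

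In this paper we show that the single line is strongly NP-hard without slack times (Theorem 1). In the hard instances, the events reachable from each source delay form a path. Thus dropping only the disjointness from the never-meet property already destroys tractability.

Our main result describes the time needed for a $(1+\varepsilon)$-approximation on a single line (Theorems 2 and 3). The table shows the exponent $x$ in a running time $2^x n^{O(1)}$. The lower bounds assume Gap-ETH. Under ETH they hold up to polylogarithmic factors.

| total slack | lower bound | upper bound |
|---|---|---|
| $S=0$ | $\Omega(\varepsilon^{-1/2})$ | $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ |
| $S\le T$ | $\Omega(\varepsilon^{-1})$ | $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ |
| $S\geq 2T$, small fixed $\varepsilon$ | $\Omega(S/T)$ | $O((S/T)\log^2(S/T))$ |

The algorithm guesses a rough timetable and corrects the constant weights accordingly. Guessing in order to linearize a quadratic objective is a familiar idea, see [AKK99]. Used directly, it would need about $1/\varepsilon$ delay levels. The square root arises because, for large delays, the error of the corrected weights is of second order at an optimal solution. The customers for whom this argument fails are treated exactly by a minimum cut.

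Section 2 introduces the notation. Section 3 proves the lower bounds and Section 4 the upper bound. Section 5 deals with several waiting vehicles.

## 2 Notation, concepts, and basic properties

We use the model of [Sch04]. An acyclic event-activity network consists of arrival and departure events, joined by driving, waiting and changing activities. Each activity $a$ has a slack time $s_a\ge0$. Each event $i$ has a source delay $d_i\ge0$, which can be positive only at arrivals.

A solution assigns delays $y_i\ge d_i$ such that $y_j\ge y_i-s_a$ for all driving and waiting activities $a=(i,j)$. A changing activity is *maintained* if it satisfies the same inequality. A path $p$ is used by $w_p$ customers. Each of them suffers the delay of the last event of $p$ if all connections on $p$ are maintained, and the delay $T$ otherwise.

All data are integers, $n$ is their encoding length, and $T\ge\max_i d_i$ as in [Sch04]. There is an optimal solution that is *time-minimal*, meaning that all delays are as small as its maintained connections allow. In such a solution no delay exceeds $\max_i d_i$.

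**Definition 1** *An instance is a* **single line** *if there is a vehicle $h$ such that every changing activity leads from another vehicle, called a* **feeder***, into $h$.*

The time-minimal delays of the feeders do not depend on any decision. Customers who do not use $h$ therefore add a nonnegative constant to the objective, and we ignore them.

**Notation 1** *Number the events of $h$ by $1,\dots,m$. Let $s_i$ be the slack between events $i$ and $i+1$, and put*
$$\sigma_i=\sum_{j<i}s_j,\qquad S=\sigma_m,\qquad \tilde y_i=y_i+\sigma_i .$$
*The customers of path $p$ board $h$ at event $b_p$ and leave it at event $e_p>b_p$. Let $\delta_p\ge0$ be the smallest delay at $b_p$ that maintains their connection, with $\delta_p=0$ if they do not change. Let $W_i=\sum_{p:e_p=i}w_p$, and $W(I)=\sum_{i\in I}W_i$.*

We say that $y$ *catches* $p$ if $y_{b_p}\ge\delta_p$. Put $z_p(y)=0$ in this case and $z_p(y)=1$ otherwise. The problem is to minimize
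$$f(y)=\sum_p w_pf_p(y),\qquad f_p(y)=(1-z_p(y))\,y_{e_p}+z_p(y)\,T,$$
over the set
$$Y=\{y:\ d_i\le y_i\le T\text{ for all }i,\quad \tilde y_1\le\dots\le\tilde y_m\}.$$
The objective of (TDM-const) is
$$f_{\rm const}(y)=\sum_pw_p\bigl(y_{e_p}+z_p(y)\,T\bigr).$$
Finally, let $V=\{\sigma_i+d_i: 1\le i\le m\}\cup\{\sigma_{b_p}+\delta_p: p\text{ a path}\}$.

**Lemma 1** *Let $y\in Y$.*

1. *There is $y'\in Y$ with $y'\le y$ and $\tilde y'\in V^m$ that catches the same paths as $y$.*
2. *$\sum_iW_iy_i\le f(y)$ and $f(y)\le f_{\rm const}(y)\le2f(y)$.*
3. *Let $y'\in Y$ with $y'\ge y$, and let $\mathcal Q$ be any set of paths caught by $y'$ but not by $y$. Then*
$$f(y')-f(y)\le\sum_iW_i(y'_i-y_i)-\sum_{p\in\mathcal Q}w_p(T-y_{e_p}).$$

Proof: For 1, let $\tilde y'_i$ be the largest of the numbers $\sigma_j+d_j$ with $j\le i$ and $\sigma_{b_p}+\delta_p$ with $p$ caught and $b_p\le i$. Statement 2 follows from $0\le y_{e_p}\le T$.

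For 3, if $z_p(y)=z_p(y')$, then $f_p$ grows by at most $y'_{e_p}-y_{e_p}$. If $p$ is newly caught, then $f_p$ changes by $(y'_{e_p}-y_{e_p})-(T-y_{e_p})$, and $T-y_{e_p}\ge0$. QED

## 3 Lower bounds for a single line

### 3.1 The construction

Let $G$ be a loopless multigraph with vertices $1,\dots,N$ and $M\geq1$ edges. We assume that no vertex is isolated, so $N\le2M$. Let $\operatorname{mc}(G)$ be the size of a maximum cut. We build two variants of an instance. The first uses different source delays. The second uses slack times, as does the line reduction of [GJPS05].

Vehicle $h$ has no source delay and visits the stations
$$A_1,B_1,A_2,B_2,\dots,A_N,B_N,A_{N+1}.$$
At $A_v$, for $v\le N$, a feeder arrives with source delay $\beta_v+1$. Every feeder consists of one driving activity. Slack times are zero unless stated otherwise.

- **Variant I.** Put $\beta_v=v-1$ and $T=3N$. At each $B_v$ a further feeder arrives with source delay $v$. It brings a *large group* of $9M$ customers, who continue on $h$ to $A_{v+1}$.
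- **Variant II.** Put $\beta_v=0$, and let $T\ge2$ be any integer. The driving activity from $B_v$ to $A_{v+1}$ has slack $1$. Thus $S=N$.

In both variants, each edge $\{u,v\}$ with $u<v$ contributes the following customers.

| number of customers | route |
|---|---|
| $2$ | feeder to $A_u$, then $h$ to $B_v$ |
| $1$ | feeder to $A_v$, then $h$ to $B_v$ |
| $2(T-\beta_v)-1$ | $h$ from $A_u$ to $B_u$ |
| $T-\beta_v-2$ | $h$ from $A_v$ to $B_v$ |

These numbers are nonnegative and add up to at most $3T$.

**Lemma 2** *The optimal value is $\Gamma-\operatorname{mc}(G)$, where $\Gamma$ is computable in polynomial time. In Variant I we have $\Gamma\le18MN^2$, and in Variant II we have $\Gamma=3TM$.*

Proof: Take a time-minimal optimal solution. We first show that $h$ reaches $A_v$ with delay exactly $\beta_v$. In Variant II this is ensured by the slack times.

In Variant I it suffices to show that all large groups are caught. Suppose not, and let $v$ be the first index whose large group is missed. Then $h$ leaves $B_v$ with delay $v-1$, and all its later delays are at least $v-1$. From this departure on, replace $y_i$ by $\max\{y_i,v\}$. The large group saves
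$$9M(T-v)\ge18MN.$$
Every other customer loses at most one unit, and there are at most $3TM+9M(N-1)<18MN$ of them. This contradicts optimality.

Hence $h$ leaves $A_v$ and reaches $B_v$ with delay $\beta_v+x_v$, where $x_v\in\{0,1\}$ indicates whether it waits at $A_v$. Every $x\in\{0,1\}^N$ can be realized in this way. The four rows of the table cost
$$\begin{aligned}
&2T-2(T-\beta_v)x_u+2x_ux_v,\\
&T-(T-\beta_v-1)x_v,\\
&(2(T-\beta_v)-1)(\beta_u+x_u),\\
&(T-\beta_v-2)(\beta_v+x_v).
\end{aligned}$$
Their sum is $\Gamma_{uv}-(x_u+x_v-2x_ux_v)$, where
$$\Gamma_{uv}=3T+(2(T-\beta_v)-1)\beta_u+(T-\beta_v-2)\beta_v .$$
The expression $x_u+x_v-2x_ux_v$ is $1$ if $x$ cuts the edge and $0$ otherwise.

In Variant II we have $\Gamma_{uv}=3T$. In Variant I we have $\Gamma_{uv}\le3TN=9N^2$, and the large groups add the constant $9M\sum_v v\le9MN^2$. QED

### 3.2 Consequences

**Theorem 1** *(TDM) is strongly NP-hard on a single line without slack times. This holds even if the event-activity network is a tree, only feeders have source delays, and the events reachable from each source delay form a path.*

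Proof: Maximum cut is NP-hard for unweighted graphs [GJS76]. Variant I has the stated properties, and its numbers are polynomially bounded. Apply Lemma 2. QED

For the running time bounds we need two standard hypotheses. ETH states that 3-SAT with $M$ clauses cannot be solved in time $2^{o(M)}$ [IPZ01]. Gap-ETH [Din16, MR17] states that, for some constants $c,\gamma>0$, no $O(2^{cM})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma M$ clauses.

The gadget reductions from 3-SAT to maximum cut [PY91] have linear size and preserve constant gaps. They yield the following known facts about the problem

**(Gap-Cut)** *Given a multigraph $G$ with $M$ edges and an integer $k$, distinguish $\operatorname{mc}(G)\ge k$ from $\operatorname{mc}(G)\le k-\gamma M$.*

There are constants $0<\gamma\le1$ and $c_0,C_0>0$ such that (Gap-Cut)

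- is NP-hard, by the PCP theorem,
- has no $O(2^{c_0M})$-time algorithm under Gap-ETH, and
- has no $O(2^{M/(\log M)^{C_0}})$-time algorithm under ETH, by the quasi-linear PCP of [Din07].

**Theorem 2** *Assume Gap-ETH. There are constants $c,\varepsilon_0>0$ such that no algorithm, given $\varepsilon$ and a single line, finds a $(1+\varepsilon)$-approximation*

1. *in time $2^{c/\sqrt\varepsilon}\,n^{O(1)}$ on the instances with $S=0$,*
2. *in time $2^{c/\varepsilon}\,n^{O(1)}$ on the instances with $S\le T$, or*
3. *in time $2^{cS/T}\,n^{O(1)}$ for the fixed value $\varepsilon=\varepsilon_0$.*

*Under ETH the same holds with each exponent $cx$ replaced by $x/(\log (x+2))^C$, for a constant $C$.*

Proof: Suppose that $\varepsilon\Gamma<\gamma M$. If $\operatorname{mc}(G)\ge k$, then by Lemma 2 a $(1+\varepsilon)$-approximation has value less than $\Gamma-k+\gamma M$. If $\operatorname{mc}(G)\le k-\gamma M$, then no solution has such a value. So the approximation decides (Gap-Cut).

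The condition $\varepsilon\Gamma<\gamma M$ holds for each of the following choices.

1. Variant I with $\varepsilon=\gamma/(36N^2)$. Then $S=0$ and $1/\sqrt\varepsilon=O(M)$.
2. Variant II with $T=N$ and $\varepsilon=\gamma/(6N)$. Then $S=T$ and $1/\varepsilon=O(M)$.
3. Variant II with $T=2$ and $\varepsilon=\varepsilon_0=\gamma/12$. Then $S/T\le M$.

In all cases $n$ is polynomial in $M$. For small enough $c$, or for $C=C_0+1$, an algorithm as in the statement would solve (Gap-Cut) too fast. QED

## 4 An approximation scheme based on constant weights

In this section we prove the matching upper bound.

**Theorem 3** *Let $0<\varepsilon\le1/4$ and $\kappa=\varepsilon^{-1/2}+S/(\varepsilon T)$. On a single line with arbitrary source delays and slack times, a $(1+\varepsilon)$-approximation for (TDM) can be found deterministically in time $2^{O(\kappa\log^2\kappa)}n^{O(1)}$.*

### 4.1 A minimum cut model

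Fix bounds $\ell_i,r_i$, an index $t\in\{1,\dots,m+1\}$ and, if $t\le m$, a value $\tau$. Put
$$Y'=\{y\in Y:\ \tilde y\in V^m,\quad \ell\le y\le r,\quad y_t=\tau\text{ if }t\le m\}.\tag{1}$$
This finite set is closed under componentwise maxima. If it is nonempty, it has a greatest element $\bar y$. A backward pass from $m$ to $1$, always choosing the largest admissible value, computes $\bar y$ or detects that $Y'=\emptyset$.

Call a path $p$ *crossing* if $b_p<t\le e_p$.

**Lemma 3** *Consider a sum of functions of single variables $y_i$ and of terms $w_pf_p(y)$ for crossing paths $p$. It can be minimized over $Y'$ by one minimum cut computation in a graph of polynomial size.*

Proof: We combine two standard devices, threshold variables [Ish03] and complementing one side of a bipartite quadratic form [BH02].

For $v\in V$ let $\xi_{i,v}=1$ if $\tilde y_i\ge v$, and $\xi_{i,v}=0$ otherwise. The set $Y'$ is described by fixing some of these variables and by the inequalities
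$$\xi_{i,v'}\le\xi_{i,v}\quad(v<v'),\qquad \xi_{i,v}\le\xi_{i+1,v}.$$
All variables of event $t$ are fixed. Hence the inequalities between events $t-1$ and $t$ only fix further variables. No remaining constraint links an event $i<t$ to an event $i\ge t$.

Any function of $y_i$ is affine in the variables $\xi_{i,v}$. For $y_i$ itself the coefficients of these variables are nonnegative. Moreover,
$$f_p(y)=T-T\xi+\xi\,y_{e_p}\qquad\text{with }\xi=\xi_{b_p,\;\sigma_{b_p}+\delta_p}.$$
So every quadratic term has a nonnegative coefficient, and multiplies a variable of an event before $t$ with a variable of an event from $t$ on.

Now complement all variables of the events $i\ge t$. Every quadratic term becomes $\alpha\,\xi(1-\xi')$ with $\alpha\ge0$. Every constraint still fixes a variable or has the form $\xi\le\xi'$. This is a minimum cut problem [PR75], with the constraints represented by arcs of infinite capacity. QED

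### 4.2 Guessing a rough timetable

By Lemma 1 there is an optimal solution $y^*$ with $\tilde y^*\in V^m$. Let $F=f(y^*)$.

Lemmas 1 and 3, with $t=m+1$, allow us to compute $U=\min_Y f_{\rm const}$, and $F\le U\le2F$. If $U=0$, the minimizer is optimal. Otherwise we rescale the times so that $T=1$ and the weights so that $U=1$. From now on $S$ is therefore measured in periods, and
$$\tfrac12\le F\le1,\qquad \sum_iW_iy^*_i\le F,\qquad\sum_pw_pz_p(y^*)\le F.\tag{2}$$

Put $\eta=1/\lceil\sqrt{10/\varepsilon}\,\rceil$, so that $\eta\le1/2$. Define levels by $g_0=0$ and $g_{j+1}=g_j+\Delta(g_j)$, where
$$\Delta(g)=\begin{cases}\eta^2&\text{if }g\le2\eta+3S\text{ or }g\ge1-\eta,\\ \eta\min\{g,1-g\}&\text{otherwise.}\end{cases}$$
Let $K$ be the first index with $g_K>1+S$. The first case accounts for $O(1/\eta+S/\eta^2)$ steps. In the second case, either $g$ grows by the factor $1+\eta$ or $1-g$ shrinks by the factor $1-\eta$, and both numbers lie in $[\eta,1]$. This happens $O(\eta^{-1}\log\eta^{-1})$ times. Hence
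$$K=O(\kappa\log\kappa).$$

For $j=1,\dots,K$ let $R_j=\{i:\sigma_i+\eta^2\le g_j\}$. This is an initial segment of the events. Put $\omega=\eta^2/K$.

**Definition 2** *A* **guess** *consists of an index $t\in\{1,\dots,m+1\}$, a value $\tau\in V-\sigma_t$ if $t\le m$, and integers $0\le k_j\le K/\eta^4$ for $j=1,\dots,K$. It determines*

- *$I_j$, the shortest final segment of $R_j$ with $W(I_j)\ge k_j\omega$, and*
- *$O_j$, the longest final segment of $R_j$ with $W(O_j)<(k_j+1)\omega$.*

*Segments may be empty. The guess is discarded if some $I_j$ does not exist. Otherwise it defines $Y'$ by (1), with*
$$\ell_i=\max\bigl(\{0\}\cup\{g_j-\sigma_i: i\in I_j\}\bigr),\qquad r_i=\min\bigl(\{1\}\cup\{g_j-\sigma_i:i\in R_j\setminus O_j\}\bigr).$$

**Lemma 4** *There are a guess with $y^*\in Y'$ and a set $X$ of events with $W(X)\le\eta^2$ such that all $i\notin X$ satisfy*
$$y^*_i-\ell_i\le2\eta^2\qquad\text{if }i<t,\tag{3}$$
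$$r_i-\ell_i\le2\eta\,y^*_i\qquad\text{if }i\ge t,\tag{4}$$
$$r_i-\ell_i\le\eta^2+2\eta(1-y^*_i)\qquad\text{if }i\ge t.\tag{5}$$

Proof: Let $t$ be the first event with $y^*_t>2\eta+2S$, and let $\tau=y^*_t$. If there is no such event, let $t=m+1$. Since the vehicle can recover at most $S$ units of delay,
$$\tilde y^*_i\le2\eta+3S\quad(i<t),\qquad y^*_i>2\eta+S\quad(i\ge t).\tag{6}$$

The set $Q_j=\{i\in R_j:\tilde y^*_i\ge g_j\}$ is a final segment of $R_j$, because $\tilde y^*$ is nondecreasing. On $Q_j$ we have $y^*_i\ge\eta^2$, so $W(Q_j)\le1/\eta^2$ by (2). We may therefore choose $k_j=\lfloor W(Q_j)/\omega\rfloor$. Then
$$I_j\subseteq Q_j\subseteq O_j,\qquad W(O_j\setminus I_j)<\omega .$$
The inclusions give $\ell\le y^*\le r$, and hence $y^*\in Y'$. The set $X=\bigcup_j(O_j\setminus I_j)$ satisfies $W(X)\le K\omega=\eta^2$.

Now let $i\notin X$, and choose $j$ with $g_j\le\tilde y^*_i<g_{j+1}$.

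**Case 1:** $g_j<\sigma_i+\eta^2$. Then $g_j\le2\eta+3S$, so $\Delta(g_j)=\eta^2$ and $y^*_i<2\eta^2$. By (6) we have $i<t$, and (3) follows from $\ell_i\ge0$.

**Case 2:** $g_j\ge\sigma_i+\eta^2$. Then $i\in Q_j$ and $i\in R_{j+1}\setminus Q_{j+1}$. Since $i\notin X$, this means $i\in I_j$ and $i\in R_{j+1}\setminus O_{j+1}$. Hence $r_i-\ell_i\le\Delta(g_j)$.

If $i<t$, then (6) gives $\Delta(g_j)=\eta^2$, and (3) follows.

Let $i\ge t$. If $\Delta(g_j)=\eta^2$, then (5) is immediate and (4) follows from $y^*_i>2\eta$. Otherwise (6) gives
$$\Delta(g_j)\le\eta g_j\le\eta(y^*_i+S)\le2\eta\,y^*_i,$$
which proves (4). Also $\Delta(g_j)\le\eta(1-g_j)$, and
$$1-y^*_i>1-g_{j+1}\ge(1-\eta)(1-g_j)\ge\tfrac12(1-g_j).$$
This proves (5). QED

### 4.3 The corrected weights

For a guess with $Y'\ne\emptyset$, we distinguish three types of paths and define
$$\hat f_p(y)=\begin{cases}f_p(y)&\text{if }p\text{ is crossing},\\ 1&\text{if }p\text{ is not crossing and }\bar y\text{ misses }p,\\ y_{e_p}+(1-\ell_{e_p})\,z_p(y)&\text{otherwise.}\end{cases}$$
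Call the paths of the last type *regular*. They are treated as in (TDM-const), except that the penalty for a missed connection is reduced by the guessed arrival delay. Put $\hat f=\sum_pw_p\hat f_p$.

A path missed by $\bar y$ is missed by every $y\in Y'$. So the first two types are evaluated exactly, and all $y\in Y'$ satisfy
$$\hat f(y)-f(y)=\sum_{p\text{ regular}}w_p\,z_p(y)\,(y_{e_p}-\ell_{e_p})\ \ge\ 0.\tag{7}$$

The next lemma is the central step. Although (4) and (5) locate the large delays only up to an error of order $\eta$, the total error is of order $\eta^2$.

**Lemma 5** *For the guess of Lemma 4, $\hat f(y^*)\le(1+10\eta^2)F$.*

Proof: Let $\mathcal Q$ be the set of regular paths with $e_p\ge t$ that $y^*$ misses. We first show that
$$\sum_{p\in\mathcal Q}w_p(1-y^*_{e_p})\le\eta^2+2\eta F.\tag{8}$$
This is trivial if $t=m+1$. Otherwise define $y'$ by $y'_i=y^*_i$ for $i\le t$ and $y'_i=\bar y_i$ for $i\ge t$. Both vectors have the value $\tau$ at $t$, so $y'$ is well defined and feasible. Moreover, $y'\ge y^*$.

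A path in $\mathcal Q$ is not crossing, so $b_p\ge t$. It is caught by $\bar y$, and hence by $y'$. Since $y^*$ is optimal, Lemma 1(3) gives
$$\sum_{p\in\mathcal Q}w_p(1-y^*_{e_p})\le\sum_{i\ge t}W_i(\bar y_i-y^*_i).$$
The events in $X$ contribute at most $\eta^2$ to the right-hand side. By (4) and (2), the other events contribute at most $2\eta\sum_iW_iy^*_i\le2\eta F$. This proves (8).

Now evaluate (7) at $y^*$. The paths ending in $X$ contribute at most $\eta^2$. For any other regular path missed by $y^*$, (3) and (5) give
$$y^*_{e_p}-\ell_{e_p}\le\begin{cases}2\eta^2&\text{if }p\notin\mathcal Q,\\ 2\eta^2+2\eta(1-y^*_{e_p})&\text{if }p\in\mathcal Q.\end{cases}$$
The missed paths have total weight at most $F$ by (2). Using (8), $\eta\le1/2$ and $F\ge1/2$, we obtain
$$\hat f(y^*)-F\le\eta^2+2\eta^2F+2\eta(\eta^2+2\eta F)\le2\eta^2+6\eta^2F\le10\eta^2F.$$
QED

**Algorithm 1: Approximating (TDM) on a single line**

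**Input:** A single line and $\varepsilon$.

**Output:** A $(1+\varepsilon)$-approximate solution.

**Step 1.** Solve (TDM-const). If its value is $0$, output its solution. Otherwise rescale and compute $g_0,\dots,g_K$.

**Step 2.** For every guess with $Y'\neq\emptyset$, compute $\bar y$ and minimize $\hat f$ over $Y'$ by Lemma 3.

**Step 3.** Among the solutions found, output one with the smallest value of $f$, in the original units.

Proof of Theorem 3: Lemma 3 applies in Step 2, since $z_p$ depends only on $y_{b_p}$. Let $y$ be the solution found for the guess of Lemma 4. By (7) and Lemma 5,
$$f(y)\le\hat f(y)\le\hat f(y^*)\le(1+10\eta^2)F\le(1+\varepsilon)F.$$
The number of guesses is at most
$$(m+1)\,|V|\,(K/\eta^4+1)^K=2^{O(\kappa\log^2\kappa)}n^{O(1)}.$$
Each guess takes time polynomial in $n$ and $\kappa$. QED

## 5 More than one waiting vehicle

### 5.1 Vehicles in series

A *corridor* consists of vehicles $h_1,\dots,h_q$, where the last arrival of $h_j$ is connected to the first departure of $h_{j+1}$. All other connections lead from feeders into these vehicles, and feeders have no incoming connections. This corresponds to the path structure of [GGJ+04], but we allow arbitrary source delays and slack times. Let $S$ be the total slack along the corridor, including that of the connections between consecutive vehicles.

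**Corollary 1** *Theorem 3 holds for corridors.*

Proof: Let $J$ be an interval of consecutive vehicles. If all connections between these vehicles are maintained, then $J$ behaves like a single line. Let $\phi(J)$ be the sum of two terms:

- the optimal value of this line for the customers whose trip along the corridor lies within $J$, and
- $T$ times the number of customers who enter the corridor in $J$ and continue beyond $J$.

The optimum of the corridor equals the minimum of $\sum_J\phi(J)$ over all partitions into intervals. Indeed, splitting a time-minimal optimal solution at its missed corridor connections gives a partition of no larger cost. Conversely, solutions for the intervals of a partition combine to a feasible timetable, in which a customer who uses several intervals pays at most $T$.

Approximate all $O(q^2)$ values $\phi(J)$ by Theorem 3, and find the best partition by a shortest path computation. QED

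### 5.2 Two vehicles that meet repeatedly

Here even zero slack does not help. The following reduction uses exponentially large numbers, written in binary.

**Theorem 4** *There is $\varepsilon_1>0$ such that approximating (TDM) within $1+\varepsilon_1$ is NP-hard, even if all slack times are zero, only two vehicles have incoming connections, and every customer changes at most twice.*

Proof: Take $G$ as in Section 3, and put $\beta_v=2^{v-1}$ and $T=2^{N+2}M$. After an initial leg, vehicle $h$ visits $A_1,B_1,\dots,A_N,B_N$, and vehicle $h'$ visits $B_1,E_1,\dots,B_N,E_N$. The arrival of $h$ at $A_v$ and the arrival of $h'$ at $B_v$ both have source delay $\beta_v$. At $A_v$ a feeder with source delay $2\beta_v$ connects to $h$. At $B_v$ there is a connection from $h$ to $h'$.

Each edge $\{u,v\}$ with $u<v$ contributes the following customers.

| number of customers | route |
|---|---|
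| $2$ | feeder to $A_u$, then $h$ to $B_v$, then $h'$ to $E_v$ |
| $1$ | feeder to $A_v$, then $h$ to $B_v$ |
| $T/\beta_u$ | $h$ from $A_u$ to $B_u$ |
| $2T/\beta_v$ | $h'$ from $B_v$ to $E_v$ |

Since $2\beta_{v-1}=\beta_v$, in every time-minimal solution $h$ reaches $A_v$ and $h'$ reaches $B_v$ with delay exactly $\beta_v$. So $h$ reaches $B_v$ with delay $\beta_v(1+x_v)$, where $x_v\in\{0,1\}$.

Vehicle $h'$ leaves $B_v$ with delay $\beta_v$ or $2\beta_v$. For each edge with larger endpoint $v$, the second choice costs the last row an extra $2T$ and saves the first row at most $2T$. It has no other effect. We may thus assume that $h'$ always leaves with delay $\beta_v$.

The customers in the first row then make both connections exactly if $x_u=1$ and $x_v=0$. Up to a nonnegative error of at most $4\beta_N=2^{N+1}$, the edge costs
$$2T(1-x_u+x_ux_v)+T(1-x_v)+T(1+x_u)+2T=T\bigl(6-(x_u+x_v-2x_ux_v)\bigr).$$
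The errors add up to at most $T/2$. So the optimal value divided by $T$ lies between $6M-\operatorname{mc}(G)$ and $6M-\operatorname{mc}(G)+1/2$. For $M\ge1/\gamma$, an approximation with $\varepsilon_1=\gamma/14$ therefore decides (Gap-Cut). QED

## 6 Conclusions

The exact algorithm for the never-meet property cannot be extended to a single vehicle collecting delays of different sizes, unless P = NP. Constant weights remain useful there: corrected by a guessed timetable and combined with a minimum cut, they reach any prescribed accuracy. Under Gap-ETH, the exponent of the resulting running time is optimal up to a factor $O(\log^2\kappa)$. Closing this logarithmic gap remains open.
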